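# A single recurrence for enumerating the best *m* gene networks under a decomposable score

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

**Motivation:** Suppose that the score of an acyclic network is a sum of terms, each depending on one gene and its parents. Ott *et al.* (2005) proved that the best $m$ networks on $n$ genes can then be found in $(n/2+1)\cdot 2^n$ dynamic programming steps. Their proof, like the simpler argument of Tian *et al.* (2010), justifies two dynamic programs, one for parent sets and one for networks.

**Results:** We show that the two programs are instances of one recurrence, and we prove the theorem by a single induction. The proof holds for every real-valued score of the above form, every $m$ and any number of parents. It relies on no earlier result and allows ties to be broken arbitrarily in every step. Each step takes a number of operations polynomial in $n$ and $m$.

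## INTRODUCTION

Expression data rarely single out one gene network. When networks are modelled as directed acyclic graphs (DAGs) and ranked by a score, it is therefore useful to list the best $m$ of them and to examine what they share.

One optimal network can be found by dynamic programming over sets of genes (Ott *et al.*, 2004; Singh and Moore, 2005; Silander and Myllymäki, 2006). Ott *et al.* (2005, Theorem 1) extended this to the best $m$ networks. They encode a network by a permutation and a vector of ranks, define five functions to handle the encoding, and use two lemmata from their earlier work.

The simplest argument known to us is that of Tian *et al.* (2010, Section 3), who store the networks themselves. It rests on three assertions. The first locates the best parent sets of a gene, the second the best networks with a prescribed sink, and the third the best networks on a set of genes. Parent sets and networks can be computed in one sweep (Ott *et al.*, 2005; for $m=1$, Huang and Suzuki, 2024), but they keep their separate recurrences in these works.

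Our simplification has two parts. First, we regard a parent set as a star-shaped network and index subproblems by sets of permitted edges. Discarding an unused candidate parent and removing a sink then become the same operation, namely deleting a gene that no edge leaves. Second, we do not track the $k$-th best solution of a subproblem. We only show that a network is either stored or no better than $m$ stored networks. One induction then covers parent sets, networks, ties and networks that are generated more than once.

Storing $m$ solutions per subproblem is a standard technique (Eppstein, 2014, Section 2.2). Its compatibility with unions and products is used by Goodman (1998) and by Capelli *et al.* (2023, Section 5.2), and the idea of replacing a part of a network by $m$ better parts appears in footnote 1 of Tian *et al.* (2010). We prove what we need of these ideas directly.

## METHODOLOGY

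Let $G$ be a set of $n\ge 1$ genes, let $s:G\times 2^G\to\mathbb{R}$ be any function, and let $m\ge 1$ be an integer. A *network* is an edge set $N\subseteq G\times G$ without directed cycles, where a loop counts as a cycle. Its score is

$$\mathit{score}(N)=\sum_{g\in G}s\bigl(g,\{h\mid (h,g)\in N\}\bigr).$$

By *the best $m$* members of a family of networks we mean $m$ distinct members of lowest score, with ties broken arbitrarily, or the whole family if it has fewer than $m$ members.

Subtracting $s(g,\emptyset)$ from all values $s(g,\cdot)$ shifts every network score by the same amount, so we may assume $s(g,\emptyset)=0$. Then

$$\mathit{score}(X\cup Y)=\mathit{score}(X)+\mathit{score}(Y)\tag{1}$$

whenever no gene has parents in both $X$ and $Y$.

### Enumerating networks with one recurrence

**DEFINITION 1.** A *block* is an edge set $E=A\times B\subseteq G\times G$ that is a *square* ($B=A$) or a *star* ($B=\{h\}$ with $h\notin A$). For $g\in A$, let

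$$E^{-g}=(A-\{g\})\times(B-\{g\}),\qquad E^{\to g}=(A-\{g\})\times(B\cap\{g\}).$$

These two sets partition the edges of $E$ that do not leave $g$ into those that avoid $g$ and those that enter $g$. Both are blocks with fewer edges than $E$. The empty set is a star, with $A=\emptyset$.

The algorithm in Table 1 stores a family $L(E)$ for each block $E$. One *dynamic programming step* is the computation of one $L(E)$. This is the unit counted by Ott *et al.* (2005), since a star stands for a gene with a set of candidate parents and a square stands for a set of genes.

**Table 1.** The algorithm

| | |
|---|---|
| Step 1: | For each block $E=A\times B$, in order of increasing size, do Steps 1a and 1b. |
| Step 1a: | Form the set $C(E)$ of *candidates*: all $X\cup Y$ with $g\in A$, $X\in L(E^{-g})$ and $Y\in L(E^{\to g})$, together with $E$ itself if $E$ is a star. |
| Step 1b: | Let $L(E)$ be the best $m$ members of $C(E)$. |
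| Step 2: | Output $L(G\times G)$ in order of score. |

### Correctness

**DEFINITION 2.** A family of networks *accounts for* a network $N$ if it contains $N$ or has $m$ members of score at most $\mathit{score}(N)$.

**THEOREM 1** (Ott *et al.*, 2005). *For every $s:G\times 2^G\to\mathbb{R}$ and every $m\ge1$, at most $(n/2+1)\cdot 2^n$ dynamic programming steps suffice to list the best $m$ networks in order of score. Each step selects from at most $nm^2+1$ candidates.*

**PROOF.** We show by induction on $|E|$ that $L(E)$ consists of networks contained in $E$ and accounts for every network $N\subseteq E$.

Every candidate is a network contained in $E$. Indeed, a star has no cycle. No edge of a candidate $X\cup Y$ leaves $g$, so a cycle in it would avoid $g$ and lie in the network $X$.

It now suffices to show that $C(E)$ accounts for $N$, because Step 1b preserves this property. If $N$ is discarded, the $m$ retained candidates are no worse than $N$. If some $m$ candidates are no worse than $N$, then so are the best $m$.

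If $N=E$, then $E$ has no loop and is a star, so $N$ is a candidate. Otherwise, some $g\in A$ has no outgoing edge in $N$: in a square take the end of a longest path of $(A,N)$, and in a star take the tail of an edge missing from $N$. Hence $N=X\cup Y$, where $X=N\cap E^{-g}$ and $Y=N\cap E^{\to g}$. Put

$$\mathcal X=\{X'\in L(E^{-g})\mid \mathit{score}(X')\le \mathit{score}(X)\},$$

$$\mathcal Y=\{Y'\in L(E^{\to g})\mid \mathit{score}(Y')\le \mathit{score}(Y)\}.$$

The $|\mathcal X|\cdot|\mathcal Y|$ unions $X'\cup Y'$ are candidates. They are distinct because the two blocks are disjoint, and by (1) they are no worse than $N$. By induction, $X\in\mathcal X$ or $|\mathcal X|=m$, and likewise $Y\in\mathcal Y$ or $|\mathcal Y|=m$. In particular, neither family is empty. So either $N$ is one of these unions or there are at least $m$ of them. This completes the induction.

For $E=G\times G$, we obtain that if a network is missing from the output, then the output has $m$ members and none of them is worse than that network. Thus the output consists of the best $m$ networks. There are at most $2^n$ squares and $n2^{n-1}$ stars, which gives the number of steps, and Step 1a gives $|C(E)|\le nm^2+1$. ∎

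### The cost of a step

We store each network as an adjacency matrix together with its score. The score of $X\cup Y$ is given by (1), and a star $A\times\{h\}$ has score $s(h,A)$. Sorting the candidates by score and then by matrix makes duplicates adjacent, and we keep the first $m$ distinct entries.

A step therefore needs at most one value of $s$ and $O(n^3m^2\log(2nm))$ operations, where adding or comparing two scores counts as one operation. For a star, $E^{\to g}$ is empty, so there are at most $(n-1)m+1$ candidates. The bounds on the number of candidates match those for Steps 2a and 4a of Ott *et al.* (2005), so the steps have not been enlarged to shorten the proof.

## DISCUSSION AND CONCLUSION

We have proved the enumeration theorem of Ott *et al.* (2005) with one table, one recurrence and one induction. Their intermediate results come with it. The family $L(A\times\{h\})$ lists the best $m$ parent sets for $h$ within $A$, and $L(A\times A)$ lists the best $m$ networks on $A$. Table 2 compares the three arguments.

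**Table 2.** Ingredients of the three arguments

| | Ott *et al.* (2005) | Tian *et al.* (2010) | This work |
|---|---|---|---|
| Objects stored with scores | Parent sets, permutations, rank vectors | Parent sets, networks | Networks |
| Recurrences | Two | Two | One |
| Statements to be justified | Both recurrences, two lemmata, a decoding identity | Three optimality assertions | One invariant |
| Equal scores | An ordering is assumed | Not treated in the argument | Any choice in any step |

Written out separately for stars and for squares, our recurrence gives back the two recurrences of Tian *et al.* (2010). The gain is therefore in the proof, and we claim no gain in running time. Parent sets no longer need a correctness argument of their own, and the best networks with a prescribed sink are never defined. The two kinds of subproblem share the property that drives the induction: a network properly contained in a block $A\times B$ leaves some gene of $A$ unused as a parent.

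If a fixed order on networks of equal score is wanted, number the possible edges by distinct positive integers $\iota(h,g)$ and replace $s(g,A)$ by the pair $\bigl(s(g,A),\sum_{h\in A}2^{\iota(h,g)}\bigr)$. Add pairs componentwise and compare them lexicographically. Distinct networks then have distinct scores. The proof applies unchanged, since it uses only that scores are totally ordered and that addition respects the order.
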